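# Uplifting Bandits Beyond Additive Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an uplifting bandit, each of $K$ actions alters an unknown set of at most $L$ out of $m$ observed variables. Hsieh, Kasiviswanathan and Kveton obtained regret $\tilde O(L\sqrt{KT})$ when the variables are stationary and the reward is their sum. They asked whether sparse effects also help in more general causal models. We answer this question for arbitrary known rewards with bounded differences. For $m\ge L^2$, the minimax regret is

$$\Theta\Big(\min\Big\{LT,\ L^{3/2}\sqrt{KT\log(em)}\Big\}\Big).$$

The upper bound holds even when an adaptive adversary chooses the baseline and the effects. The lower bound holds for i.i.d. payoffs with a known baseline, and the exponent $3/2$ persists for binary variables. Thus giving up additivity costs a factor $\sqrt L$, up to logarithms, and giving up stationarity costs nothing further. For $m\le L^{3/2}$, sparsity does not improve the coefficient of $\sqrt{KT}$ at all.

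## 1 Introduction

An intervention on a large system often has an effect much smaller than the system's own fluctuations. A learner who sees only the reward pays for the fluctuations. Hsieh et al. (2022) showed that a learner who sees the individual variables can pay for the effect alone, provided each action affects few of them.

Their algorithms estimate one uplift per variable and add up the estimates. This requires an additive reward and stationary payoffs. The following applications fall outside that model.

**(a) Marketing with Limited Stock.** Each variable is a customer's request, and a campaign influences a few customers. The reward is the size of a maximum matching between requests and stock. The value of one request depends on all the others.

**(b) Catalog Coverage.** Each variable is the movie watched by one user, and the reward is the number of distinct movies watched. Tastes change from day to day.

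**(c) Causal Systems.** An action modifies a few unknown mechanisms. Its effect passes through nonlinear equations before it reaches the reward.

In such problems a variable has no individual uplift. An action can even raise the reward without changing the marginal law of any variable.

**Our Contributions.** We assume only that the reward function is known and that changing one variable changes it by at most one. We prove three main results.

1. Sparse effects suffice for regret $O(L^{3/2}\sqrt{KT\log(em/L)})$, with no statistical assumption. This answers the question on causal models in Section 9 of Hsieh et al. It also addresses their closing question on Thompson sampling and adversarial bandits.
2. This rate is optimal up to a constant for $m\ge L^2$. In the worst case, sparsity begins to help at $L\approx m^{2/3}$, whereas for sums it begins to help at $L\approx m$.
3. The extra $\sqrt L$ is not an artifact of large alphabets. An algebraic construction forces it, up to a logarithm, with binary variables.

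| Reward | Payoffs | Coefficient of $\sqrt{KT}$ | Reference |
|---|---|---|---|
| Sum | i.i.d. | $\tilde O(L)$ | Hsieh et al. |
| General, known | adversarial | $O(L^{3/2}\sqrt{\log m})$ | Theorem 4 |
| General, known | i.i.d. | $\Omega(L^{3/2}\sqrt{\log m})$ | Theorem 2 |
| General, known | i.i.d., binary | $\Omega\big(L^{3/2}\sqrt{\log m}/\log(L\log m)\big)$ | Theorem 3 |
| General, unknown | i.i.d., $L=1$ | $\Omega(m)$ | Proposition 1 |

*Table 1: Regret with unknown affected variables, for sufficiently large $m$ and $T$.*

**Organization.** Section 2 defines the model. Section 3 treats stationary payoffs, Section 4 gives the lower bounds, and Section 5 treats adversarial payoffs. Causal models appear in Section 6 and earlier work in Section 7. The longer proofs are in the appendices.

## 2 Problem Description

There are $K\ge2$ actions and $m$ variables with values in a finite alphabet $\mathcal X$. The learner knows the horizon $T$, an integer $1\le L\le m$, and a reward function $f:\mathcal X^m\to\mathbb R$ with *bounded differences*:

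$$|f(y)-f(y')|\le \#\{i:y(i)\ne y'(i)\}.\tag{1}$$

In round $t$, the environment chooses a baseline vector $y_t^0$ and payoff vectors $y_t^1,\dots,y_t^K$ in $\mathcal X^m$. It may randomize and may use the learner's past actions. The learner simultaneously chooses an action $a_t$. We keep the two structural assumptions of Hsieh et al.

**(I) Sparse Effects.** There are fixed, unknown sets $V^a\subseteq[m]$ of size at most $L$ such that $y_t^a(i)=y_t^0(i)$ for all $i\notin V^a$. By enlarging them, we may assume $|V^a|=L$.

**(II) Observed Variables.** The learner sees $y_t^{a_t}$ and earns $f(y_t^{a_t})$. The baseline is not revealed.

**Regret.** We study

$$R_T=\max_{a\in[K]}\mathbb E\sum_{t=1}^T\big(f(y_t^a)-f(y_t^{a_t})\big),\qquad R_T^\star=\sup_{\mathcal X,f}\ \inf_{\text{learner}}\ \sup_{\text{environment}}R_T.$$

Throughout, $H=L\log(em/L)$, so that $H\ge\max\{1,\log\binom mL\}$. The symbols $\gtrsim$ and $\asymp$ hide universal constants.

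**Stationary Payoffs.** In a stationary instance, action $a$ has a fixed law $P^a$ whose marginal outside $V^a$ equals that of a baseline law $P^0$. This is a special case of (I): draw $y_t^0\sim P^0$, then resample the variables in $V^a$ from their conditional law under $P^a$. We write $\Delta^a$ for the suboptimality gap of action $a$.

**Classical Bounds.** For rewards in $[0,1]$, regret $O(\sqrt{KT})$ is attainable against an adversary (Audibert and Bubeck, 2009). Bernoulli rewards force regret $\Omega(\min\{T,\sqrt{KT}\})$ (Auer et al., 2002). In our model, $f$ has range at most $m$, two actions differ in reward by at most $2L$, and a Bernoulli reward can be copied into $L$ variables. Hence

$$L\min\{T,\sqrt{KT}\}\ \lesssim\ R_T^\star\ \lesssim\ \min\{LT,\ m\sqrt{KT}\}.\tag{2}$$

**Remark 1.** Our upper bounds do not depend on $|\mathcal X|$. They extend to variables in $[0,1]$ and rewards that are $1$-Lipschitz in $\ell_1$, by rounding each variable to a grid of mesh $1/(mT)$.

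## 3 Case of Stationary Payoffs

We first need a substitute for individual uplifts. For $S\subseteq[m]$, define

$$g_S(y)=f(y)-\min\{f(y'):y'=y\text{ outside }S\}\in[0,|S|].$$

The subtracted term depends only on the variables outside $S$. Therefore

$$f(y)-f(y')=g_S(y)-g_S(y')\quad\text{whenever }y=y'\text{ outside }S.\tag{3}$$

Any set containing $V^a\cup V^b$ thus gives an unbiased comparison of $a$ and $b$, with noise of order $|S|$. We need not identify such a set, because its union with any other guess is still valid.

Let $\mathcal S$ be the family of unions of two $L$-subsets of $[m]$. Let $\hat g^a_{n,S}$ be the average of $g_S$ over the first $n$ observations of action $a$. Set

$$\hat\Delta_n(a,b)=\max_{S\in\mathcal S}\min_{S'\in\mathcal S}\big(\hat g^a_{n,S\cup S'}-\hat g^b_{n,S\cup S'}\big),\qquad c_n=4L\sqrt{\frac{4H+\log(2KT/\delta)}{2n}}.$$

**Algorithm 1 (max–min elimination).** Start with all actions active. In phase $n=1,2,\dots$, take each active action once. Then remove every $b$ such that $\hat\Delta_n(a,b)>2c_n$ for some active $a$, unless this would remove all actions.

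**Theorem 1.** *On every stationary instance, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\sum_{t=1}^T\Delta^{a_t}\le\sum_{a:\Delta^a>0}\left(\frac{128L^2\big(4H+\log(2KT/\delta)\big)}{\Delta^a}+\Delta^a\right).$$

The coefficient of $\log T$ has the same order as for sums. Nonlinearity enters only through the term $L^3\log(em/L)/\Delta^a$, which does not grow with $T$. We show next that this term governs the minimax rate.

## 4 Lower Bounds

**Theorem 2.** *For all $K,T,L,m$, there are a finite alphabet, a reward satisfying (1), and a baseline $P^0$ with the following property. Every learner, even one who knows $P^0$, has*

$$R_T\gtrsim\min\Big\{LT,\ L^{3/2}\sqrt{KT\log(1+m^2/L^3)}\Big\}$$

*on some stationary instance with baseline $P^0$.*

For a sum, a better action must shift the mean of some variable, so there are only $m$ statistics to inspect. Our construction has $e^{\Omega(L\log m)}$ nearly orthogonal ways to raise the reward when $m\ge L^2$. It uses a very large alphabet, but most of the difficulty survives with bits.

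**Theorem 3.** *Let $\mathcal X=\{0,1\}$ and $L\ge2$. The conclusion of Theorem 2 holds with the following bounds.*

*(a) If $\log_2m\ge2\log_2^2(2L)$, then*

$$R_T\gtrsim\min\left\{LT,\ \frac{L^{3/2}\sqrt{KT\log m}}{\log(L\log m)}\right\}.$$

*(b) For each $\eta>0$, there are $C_\eta,c_\eta>0$ such that $m\ge L^{C_\eta}$ implies*

$$R_T\ge c_\eta\min\{LT,\ L^{3/2-\eta}\sqrt{KT}\}.$$

Finally, some knowledge of the reward function is necessary for any improvement over (2).

**Proposition 1.** *Let $m\ge2$ and $L=1$. Suppose the learner observes the variables and the reward, but knows only that $f$ satisfies (1). For a sufficiently large alphabet, every learner has $R_T\gtrsim\min\{T,m\sqrt{KT}\}$ for some $f$ and some stationary instance.*

## 5 Case of Adversarial Payoffs

Elimination fails when the best action changes over time, so we turn to a Bayesian argument. Consider any prior on a pair consisting of an environment and a comparator $a^\star$. *Thompson sampling* draws $a_t$ from the posterior law $p_t$ of $a^\star$.

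**Theorem 4.** *For every reward satisfying (1) and every prior, Thompson sampling satisfies*

$$\mathbb E\sum_{t=1}^T\big(f(y_t^{a^\star})-f(y_t^{a_t})\big)\le600\,L^{3/2}\sqrt{KT\log(em/L)}.$$

*Consequently, some learner has $R_T$ at most this quantity in every environment.*

The proof starts from the following consequence of (3).

**Lemma 1.** *Let $(Y_1,Y_1')$ and $(Y_2,Y_2')$ be random pairs of payoff vectors. Suppose $Y_k=Y_k'$ outside a deterministic set $S_k$ of size at most $2L$, for $k=1,2$. Then*

$$\mathbb E[f(Y_1)-f(Y_1')]-\mathbb E[f(Y_2)-f(Y_2')]\le4L\big(\mathrm{TV}(Y_1,Y_2)+\mathrm{TV}(Y_1',Y_2')\big),$$

*where $\mathrm{TV}$ denotes the total variation distance between the laws.*

*Proof.* By (3), we may replace $f$ by $g_{S_1\cup S_2}$ in both expectations. This function takes values in $[0,4L]$. ∎

The lemma converts regret into information about $a^\star$ and the affected sets. All these sets together have entropy up to $KH$, and charging this entropy directly would lose a factor $\sqrt K$.

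We instead group actions by posterior probability. Few actions ever become much more likely than $1/K$, and the true comparator rarely becomes much less likely than $1/K$. The information needed by a group therefore decays geometrically on both sides of $1/K$. This removes the loss without leaving a logarithm.

Theorems 2 and 4, together with (2), give the minimax rate.

**Corollary 1.** *We have*

$$R_T^\star\asymp\begin{cases}\min\{LT,\ L^{3/2}\sqrt{KT\log(em)}\}&\text{if }m\ge L^2,\\[2pt] \min\{LT,\ m\sqrt{KT}\}&\text{if }m\le L^{3/2}.\end{cases}$$

*For intermediate $m$, the upper and lower bounds differ by a factor $O(\sqrt{\log(eL)})$. The same statements hold for stationary instances with a known baseline.*

## 6 Causal Extensions

Consider an acyclic structural causal model with observed nodes $X_1,\dots,X_m\in\mathcal X$ and a known reward $\rho(X)$. The noise variables may be arbitrarily dependent and may be chosen by an adversary in each round. In particular, hidden confounding is allowed. Each action is an intervention whose targets are fixed but unknown.

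**Corollary 2.** *Regret $600L^{3/2}\sqrt{KT\log(em/L)}$ is attainable in each of the following cases.*

*(a) The graph is fixed but unknown, and the mechanisms may change over time. The reward $\rho$ satisfies (1). The targets of each action have at most $L$ observed descendants in total, counting themselves.*

*(b) The baseline equations $X_i=F_i(X_{\mathrm{pa}(i)},\varepsilon_i)$ are known and bijective in $\varepsilon_i\in\mathcal X$. Each action replaces at most $L$ equations in an unknown, possibly time-varying way. The baseline reward satisfies (1) as a function of $\varepsilon$.*

*Proof.* In (a), an intervention leaves every non-descendant unchanged, so we take $y=X$.

In (b), let $\Gamma$ be the baseline bijection $\varepsilon\mapsto X$. Take $y=\Gamma^{-1}(X)$ and $f=\rho\circ\Gamma$. The coordinate $y(i)$ is the unique solution of $X_i=F_i(X_{\mathrm{pa}(i)},y(i))$. It equals $\varepsilon_i$ unless equation $i$ was replaced, so (I) holds. ∎

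In case (b), one action may change every observed node. The function $f$ is generally nonlinear even when $\rho$ is a sum.

## 7 Related Work

The closest work is Hsieh et al. (2022), from which we take the model. Their Theorem 2 covers unknown baselines and unknown affected sets for stationary additive rewards. It allows sub-Gaussian payoffs, whereas ours are bounded.

**Causal Bandits.** Following Lattimore et al. (2016), much of this literature shares information among actions. The bounds of Lu et al. (2020) and Bilodeau et al. (2022) scale with the number of post-action contexts, which is $|\mathcal X|^m$ here. The recent analysis of Elahi et al. (2026) assumes a known graph without confounders. We use sparsity to reduce the scale of the noise instead.

**Adversarial Bandits.** A small difference between the actions' rewards cannot be exploited from reward feedback alone (Gerchinovitz and Lattimore, 2016). Cesa-Bianchi and Shamir (2018) exploit it using additional information about the losses.

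Liu et al. (2025) and Chen and Rakhlin (2025) treat adversaries constrained by a fixed hidden structure. Their general bounds charge the logarithm of the number of structures, here up to $KH$. Theorem 4 avoids this charge.

**Techniques.** The information-theoretic analysis of Thompson sampling is due to Russo and Van Roy (2016). Its combination with minimax duality follows Bubeck et al. (2015), and the square-root potential follows Lattimore and Szepesvári (2019).

Algorithm 1 uses successive elimination (Even-Dar et al., 2006). Its estimator resembles those for linear functionals on unions of convex sets (Cai and Low, 2004; Juditsky and Nemirovski, 2020).

Our lower bounds use the standard second-moment method, as in Collier et al. (2017). The binary construction starts from the encoding of Kautz and Singleton (1964). It counts zeros of a determinant with multiplicity, as in Guruswami and Kopparty (2016).

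## 8 Concluding Remarks

Sparse effects reduce the dependence on $m$ to a logarithm without additivity, stationarity, or a known causal graph. The optimal dependence on the number of affected variables is then $L^{3/2}$.

These results are statistical. Algorithm 1 enumerates subsets, and the worst-case learner in Theorem 4 solves a very large finite game. The hard rewards are also specially constructed. It remains open which natural rewards admit efficient algorithms or the additive rate.

## A Proofs of the Upper Bounds

### A.1 Stationary Payoffs: Proof of Theorem 1

There are at most $e^{4H}$ pairs $(S,S')$, and $g_{S\cup S'}\in[0,4L]$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, every $\hat g^a_{n,S\cup S'}$ with $n\le T$ is within $c_n$ of its mean. We work on this event.

If $S$ or $S'$ equals $V^a\cup V^b$, then (3) shows that $\hat g^a_{n,S\cup S'}-\hat g^b_{n,S\cup S'}$ is within $2c_n$ of $\Delta^b-\Delta^a$. Both the maximizer and the minimizer can make this choice. Hence

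$$|\hat\Delta_n(a,b)-(\Delta^b-\Delta^a)|\le2c_n.$$

An optimal action is therefore never removed, and $b$ is removed once $4c_n<\Delta^b$. So $b$ is taken at most $1+128L^2(4H+\log(2KT/\delta))/(\Delta^b)^2$ times. ∎

### A.2 Adversarial Payoffs: Proof of Theorem 4

**Reduction to a Prior.** Let $\omega$ consist of $a^\star$, the sets $(V^a)$, and a deterministic rule mapping past actions to payoff vectors that obey (I). There are finitely many such $\omega$ and finitely many deterministic learners. Randomized environments are mixtures of deterministic ones. By von Neumann's minimax theorem, the second claim follows from the first.

**Notation.** Let $O_t=(a_t,y_t^{a_t})$ and $\mathcal F_t=\sigma(O_1,\dots,O_t)$. Put $\mathcal G_t=\sigma(\mathcal F_t,a^\star)$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Given $\mathcal F_{t-1}$, the payoff vectors of round $t$ are functions of $\omega$, and $a_t\sim p_t$ is independent of $\omega$.

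For a $\mathcal G_{t-1}$-measurable set of actions $N$, write $V^N=(V^a)_{a\in N}$. Define the random variables

$$d_t(c,N)=\mathrm{TV}\big(\mathrm{Law}(y_t^c\mid\mathcal G_{t-1},V^N),\ \mathrm{Law}(y_t^c\mid\mathcal F_{t-1})\big),\qquad D_t(N)=\sum_cp_t(c)\,d_t(c,N)^2.$$

Let $I_t(N)$ be the mutual information between $V^N$ and $O_t$ under the conditional law given $\mathcal G_{t-1}$. The triangle inequality through $\mathrm{Law}(y_t^c\mid\mathcal G_{t-1})$, followed by Pinsker's inequality, gives

$$\mathbb E[D_t(N)\mid\mathcal G_{t-1}]\le2D_t(\varnothing)+I_t(N).\tag{4}$$

Each term on the right has a bounded total over time.

**Lemma 2.** *For any $\mathcal G_{t-1}$-measurable sets $N_t$,*

$$\mathbb E\sum_tI_t(N_t)\le H\,\mathbb E\Big|\bigcup_tN_t\Big|,\qquad\qquad\mathbb E\sum_t\frac{D_t(\varnothing)}{\sqrt{p_t(a^\star)}}\le2\sqrt K.$$

*Proof.* Let $\bar N_t=\bigcup_{s\le t}N_s$ and $Z_t=V^{\bar N_t}$. Writing $\mathrm{Ent}$ for Shannon entropy,

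$$\mathbb EI_t(N_t)\le\mathrm{Ent}(Z_t\mid\mathcal G_{t-1})-\mathrm{Ent}(Z_t\mid\mathcal G_t).$$

The set $\bar N_t$ is known given $\mathcal G_{t-1}$, and each $V^a$ takes at most $e^H$ values. Thus

$$\mathrm{Ent}(Z_t\mid\mathcal G_{t-1})\le\mathrm{Ent}(Z_{t-1}\mid\mathcal G_{t-1})+H\,\mathbb E|\bar N_t\setminus\bar N_{t-1}|.$$

Summing over $t$ proves the first bound.

For the second, let $Q^c$ be the law of $y_t^c$ given $\mathcal F_{t-1}$, and let $Q_a^c$ be its law given also $a^\star=a$. Bayes' rule and the inequality $\sum_y\sqrt{P(y)Q(y)}\le1-\mathrm{TV}(P,Q)^2/2$ yield

$$\mathbb E_t\sqrt{p_{t+1}(a)}\le\sqrt{p_t(a)}\Big(1-\frac12\sum_cp_t(c)\,\mathrm{TV}(Q_a^c,Q^c)^2\Big).$$

Hence the potential $\sum_a\sqrt{p_t(a)}$ decreases in conditional expectation by at least $\frac12\mathbb E_t[D_t(\varnothing)/\sqrt{p_t(a^\star)}]$. It is nonnegative and initially at most $\sqrt K$. ∎

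**Regret in One Round.** For $j\ge0$, put $x_j=K2^{-j}$ and

$$G_{t,j}=\{a:2^{-j-1}<p_t(a)\le2^{-j}\},\qquad U_{t,j}=G_{t,0}\cup\dots\cup G_{t,j}.$$

Define

$$\begin{aligned}\alpha_{t,j}&=\mathbf 1\{a^\star\in G_{t,j}\}\sum_{b\in G_{t,j}}D_t(\{a^\star,b\}),\\ \beta_{t,j}&=\mathbf 1\{a^\star\in G_{t,j}\}\,D_t(U_{t,j}),\\ \zeta_{t,j}&=\min\{1,x_j\}\,D_t(U_{t,j}).\end{aligned}$$

**Lemma 3.** *In every round,*

$$\mathbb E_t\big[f(y_t^{a^\star})-f(y_t^{a_t})\big]\le L\sum_{j\ge0}\Big(7\sqrt{\mathbb E_t\alpha_{t,j}}+4\sqrt{\mathbb E_t\beta_{t,j}}+4\sqrt{\mathbb E_t\zeta_{t,j}}\Big).$$

*Proof.* We condition on $\mathcal F_{t-1}$ and drop $t$. Write $r(c)=f(y^c)$.

Fix a set $N$ containing actions $c,c'$, and events $\mathcal E_1,\mathcal E_2$ of positive probability determined by $a^\star$. Given $(a^\star,V^N)$, the vectors $y^c$ and $y^{c'}$ agree outside a fixed set of size at most $2L$. Apply Lemma 1 to two such conditional laws, one from each event. Use the triangle inequality through the unconditional laws, and average. This gives

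$$\mathbb E[r(c)-r(c')\mid\mathcal E_1]-\mathbb E[r(c)-r(c')\mid\mathcal E_2]\le4L\sum_{k=1}^2\mathbb E[d(c,N)+d(c',N)\mid\mathcal E_k].\tag{5}$$

For a set $F$ with $p(F)>0$, define

$$r(F)=\sum_{c\in F}\frac{p(c)}{p(F)}r(c),\qquad R(F)=\mathbb E\big[\mathbf 1\{a^\star\in F\}(r(a^\star)-r(F))\big].$$

Set $R(\varnothing)=0$ and $U_{-1}=\varnothing$. The regret of the round equals $R(U_j)$ for large $j$. It is therefore $\sum_j(R(G_j)+C_j)$, where $C_j=R(U_j)-R(U_{j-1})-R(G_j)$.

*Within a group.* Let $G=G_j$ be nonempty. Symmetrizing and then applying (5) with $N=\{a,b\}$, we get

$$\begin{aligned}R(G)&=\sum_{\substack{a,b\in G\\a\ne b}}\frac{p(a)p(b)}{2p(G)}\Big(\mathbb E[r(a)-r(b)\mid a^\star=a]-\mathbb E[r(a)-r(b)\mid a^\star=b]\Big)\\&\le4L\sum_{\substack{a,b\in G\\a\ne b}}\frac{p(a)p(b)}{p(G)}\,\mathbb E\big[d(a,\{a,b\})+d(b,\{a,b\})\mid a^\star=a\big].\end{aligned}$$

Since $p(b)\le2p(a)$, Cauchy–Schwarz gives

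$$\big(d(a,\{a,b\})+d(b,\{a,b\})\big)^2\le\Big(\frac1{p(a)}+\frac1{p(b)}\Big)D(\{a,b\})\le\frac{3D(\{a,b\})}{p(b)}.$$

The weights $p(a)p(b)/p(G)$ sum to at most $p(G)$. A second application of Cauchy–Schwarz gives $R(G)\le4L\sqrt{3\,\mathbb E\alpha_j}\le7L\sqrt{\mathbb E\alpha_j}$.

*Between groups.* Let $G=G_j$ and $U=U_{j-1}$. If either is empty, then $C_j=0$. Otherwise put $w=p(G)p(U)/p(U_j)$. Expanding the definitions gives

$$C_j=w\Big(\mathbb E[r(G)-r(U)\mid a^\star\in G]-\mathbb E[r(G)-r(U)\mid a^\star\in U]\Big).$$

Average (5), with $N=U_j$, over $c\sim p(\cdot\mid G)$ and $c'\sim p(\cdot\mid U)$. Since $1/w=1/p(G)+1/p(U)$, Cauchy–Schwarz bounds the average of $d(c,N)+d(c',N)$ by $\sqrt{D(U_j)/w}$. Hence

$$C_j\le4L\sum_{F\in\{G,U\}}\sqrt{\frac w{p(F)}\,\mathbb E\big[\mathbf 1\{a^\star\in F\}D(U_j)\big]}.$$

We have $w/p(G)\le1$. Every action outside $U$ has probability at most $2^{-j}$, so $w/p(U)\le1-p(U)\le\min\{1,x_j\}$. Thus $C_j\le4L(\sqrt{\mathbb E\beta_j}+\sqrt{\mathbb E\zeta_j})$. ∎

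**Summing over Rounds.** Fix $j$. Write $x=x_j$, $\gamma=\min\{x,1/x\}$ and $n=\min\{K,2K/x\}$. Note that $|G_{t,j}|\le n$.

Each $p_t(a)$ is a nonnegative martingale, so it ever exceeds $2^{-j-1}$ with probability at most $2^{j+1}p_1(a)$. Therefore

$$\mathbb E\Big|\bigcup_tU_{t,j}\Big|\le n.\tag{6}$$

Let $\tau_a$ be the first $t$ with $p_t(a)\le2^{-j}$. Then

$$\mathbb P(a^\star=a,\ \tau_a\le T)=\mathbb E\big[p_{\tau_a}(a)\mathbf 1\{\tau_a\le T\}\big]\le2^{-j}.$$

So $a^\star$ ever belongs to $G_{t,j}$ with probability at most $x$. Let $W$ be the union of $U_{t,j}$ over the rounds in which $a^\star\in G_{t,j}$. We obtain

$$\mathbb E|W|\le\min\{n,Kx\}\le2K\gamma.\tag{7}$$

The second bound of Lemma 2 gives

$$\mathbb E\sum_t\mathbf 1\{a^\star\in G_{t,j}\}D_t(\varnothing)\le2\sqrt x,\qquad\mathbb E\sum_tD_t(\varnothing)\le2\sqrt K.\tag{8}$$

We now apply (4) and the first bound of Lemma 2 with the following sets.

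- For $\alpha$, fix $b$. Take $N_t=\{a^\star,b\}$ when both actions lie in $G_{t,j}$, and $N_t=\varnothing$ otherwise. The union has size at most $2\cdot\mathbf 1\{b\in W\}$.
- For $\beta$, take $N_t=U_{t,j}$ when $a^\star\in G_{t,j}$, and $N_t=\varnothing$ otherwise. The union is $W$.
- For $\zeta$, take $N_t=U_{t,j}$.

We have $n\sqrt x\le2K\sqrt\gamma$. Since $x\le K$, we also have $\min\{1,x\}\sqrt K\le K\sqrt\gamma$. With (6)–(8) and $H\ge1$, these give

$$\begin{aligned}\mathbb E\sum_t\alpha_{t,j}&\le4n\sqrt x+2H\,\mathbb E|W|\le12KH\sqrt\gamma,\\ \mathbb E\sum_t\beta_{t,j}&\le4\sqrt x+H\,\mathbb E|W|\le10KH\sqrt\gamma,\\ \mathbb E\sum_t\zeta_{t,j}&\le\min\{1,x\}(4\sqrt K+Hn)\le6KH\sqrt\gamma.\end{aligned}$$

By Lemma 3 and Cauchy–Schwarz over time, the total regret is at most

$$(7\sqrt{12}+4\sqrt{10}+4\sqrt6)\,L\sqrt{KTH}\sum_{j\ge0}\min\{x_j,1/x_j\}^{1/4}.$$

The first factor is below $47$. The sum is at most $2/(1-2^{-1/4})<12.6$. ∎

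## B Proofs of the Lower Bounds

### B.1 A General Construction

We begin with a standard reduction to testing.

**Lemma 4.** *Let $P^0$ and $(P_v)$ be observation laws, and suppose each $P_v$ has mean reward $\Delta$ above that of $P^0$. Let $n=\lfloor3T/(2K)\rfloor$ and let $v$ be uniform. If*

$$\chi^2\big(\mathbb E_vP_v^{\otimes n},(P^0)^{\otimes n}\big)\le1/9,$$

*then every learner has regret at least $\Delta T/24$ on some instance in which one action has law $P_v$ and the others have law $P^0$.*

*Proof.* When all actions have law $P^0$, some action $a$ is taken at most $T/K$ times in expectation. By Markov's inequality, it is taken at most $n$ times with probability at least $1/3$.

This event depends on the samples of $a$ only through the first $n$. Giving $a$ the law $P_v$ for a random $v$ therefore changes its probability by at most $\frac12\sqrt{1/9}=1/6$. On the event, at least $T/4$ rounds are suboptimal. ∎

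Our hard instances store $B$ hidden bits in the variables. Each bit can be flipped in many different ways by changing $L$ variables, but flipping $k$ bits always requires changing at least $kL/2$ variables.

Formally, let $\mathcal X$ be a vector space over $\mathbb F_2$, and let $\|\cdot\|_0$ count nonzero coordinates. A *$(J,M,B)$-design* consists of the following objects.

1. A family $\mathcal H$ of maps $[M]\to[B]$, such that any two distinct inputs collide with probability $1/B$ under a uniform $h\in\mathcal H$.
2. Vectors $u_v\in\mathcal X^{m'}$ with $\|u_v\|_0\le L$, indexed by $v\in[M]^J$. For all $j\in[J]$, $h\in\mathcal H$ and $U\subseteq[M]^J$, they satisfy
$$\Big\|\sum_{v\in U}u_v\Big\|_0\ge\frac L2\Big\|\sum_{v\in U}e_{h(v_j)}\Big\|_0,\tag{9}$$
where $e_1,\dots,e_B$ is the standard basis of $\mathbb F_2^B$.
3. Words $c_z\in\mathcal X^{m-m'}$ at pairwise Hamming distance at least $LB/2$, indexed by *contexts* $z=(j,h,w)\in[J]\times\mathcal H\times\mathbb F_2^B$.

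**Lemma 5.** *Given such a design, there are a reward satisfying (1) and a baseline $P^0$ for which every learner suffers, on some stationary instance,*

$$R_T\gtrsim L\min\{T,\sqrt{KT\theta}\},\qquad\theta=\min\{B^2,\ J\log(1+M/J)\}.$$

*Proof.* **The reward.** Let $\mathcal Y$ be the set of vectors $y=(c_z,u)$ with $u$ in the span of the $u_v$. For $z=(j,h,w)$ and $u=\sum_{v\in U}u_v$, define

$$\beta(y)=w+\sum_{v\in U}e_{h(v_j)}\in\mathbb F_2^B,\qquad f(y)=\frac L2\|\beta(y)\|_0.$$

By (9), $\beta(y)$ does not depend on the choice of $U$, and (1) holds for two points with the same context. It holds for different contexts because $0\le f\le LB/2$. Extend $f$ to $\mathcal X^m$ by $f(y)=\min_{y'\in\mathcal Y}(f(y')+\|y-y'\|_0)$, which preserves (1).

**The baseline.** Let $P^0(y)$ be proportional to $1/\binom{B}{\|\beta(y)\|_0}$ on $\mathcal Y$. Because $w$ ranges over all of $\mathbb F_2^B$, the pair $(j,h)$ is uniform and independent of $\beta$. The law of $\beta$ is that of $B$ independent Bernoulli$(\xi)$ bits with a common uniform $\xi\in[0,1]$.

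Regard these bits as real numbers. Laplace's rule of succession gives

$$\psi_b:=\beta_b-\mathbb E[\beta_b\mid\beta_{-b}]=\beta_b-\frac{1+\sum_{b'\ne b}\beta_{b'}}{B+1}.$$

Let $\kappa=\mathbb E\psi_b^2$. Then $1/6=\mathbb E[\xi(1-\xi)]\le\kappa\le1/4$. Since $\psi_b$ is orthogonal to every function of $\beta_{-b}$, for $b'\ne b$ we have

$$\mathbb E[\psi_b\beta_b]=\kappa,\qquad\mathbb E[\psi_b\beta_{b'}]=0,\qquad\mathbb E[\psi_b\psi_{b'}]=-\frac\kappa{B+1}.\tag{10}$$

**The alternatives.** For $0<\epsilon\le1$, put $\phi_v(y)=\psi_{h(v_j)}(\beta(y))$ and $P_v=(1+\epsilon\phi_v)P^0$.

The involution $(c_z,u)\mapsto(c_z,u+u_v)$ flips exactly the bit $h(v_j)$ of $\beta$. Since $\mathbb E[\psi_b\mid\beta_{-b}]=0$, the laws $P_v$ and $P^0$ give equal mass to each of its orbits. They therefore have the same marginal outside the support of $u_v$, which has size at most $L$. By (10), the uplift of $P_v$ is $\Delta=\epsilon\kappa L/2\ge\epsilon L/12$.

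**The second moment.** Condition on $j$. If $v_j=v'_j$, the mean of $\phi_v\phi_{v'}$ under $P^0$ is $\kappa$. Otherwise it is

$$\kappa\Big(\frac1B-\frac{1-1/B}{B+1}\Big)\le\frac{2\kappa}{B^2}.$$

Take $n$ as in Lemma 4 and put $\lambda=n\epsilon^2\kappa$. For independent uniform $v,v'$, the number of indices $j$ with $v_j=v'_j$ is Binomial$(J,1/M)$. Hence

$$1+\chi^2=\mathbb E_{v,v'}\big(1+\epsilon^2\,\mathbb E_{P^0}[\phi_v\phi_{v'}]\big)^n\le e^{2\lambda/B^2}\Big(1+\frac{e^{\lambda/J}-1}M\Big)^J.$$

Choose $\epsilon=\min\{1,\sqrt{K\theta/(40T)}\}$. Then $\lambda\le\theta/100$, so

$$e^{\lambda/J}-1\le(1+M/J)^{1/100}-1\le\frac M{100J}.$$

Thus $\chi^2\le e^{0.03}-1<1/9$, and Lemma 4 applies. ∎

### B.2 Large Alphabets: Proof of Theorem 2

If $m<2L$, the claim follows from the Bernoulli instances behind (2). Otherwise put

$$q=\Big\lfloor\frac m{2L}\Big\rfloor,\qquad x=\frac q{\sqrt L},\qquad B=\Big\lfloor\frac q{8\sqrt{1+x}}\Big\rfloor.$$

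Then $\log(1+m^2/L^3)\asymp\log(1+x^2)\lesssim x^2/(1+x)$. If $B=0$, we have $Lx^2/(1+x)<64$, and the Bernoulli instances again suffice.

Assume $B\ge1$. Take $J=1$ and $M=\lfloor(q/(4B))^{L/2}\rfloor$, and let $\mathcal H$ contain all maps $[M]\to[B]$.

Split $m'=Lq$ variables into $L$ blocks of size $q$. For each $v\in[M]$, form a set $S_v$ by choosing one variable from each block, uniformly and independently. Fix $k\le B$ of these sets and reveal their $kL$ elements one at a time. Each element repeats an earlier one with conditional probability at most $B/q$. Their union therefore has size below $kL/2$ with probability at most

$$2^{kL}(B/q)^{kL/2}\le M^{-k}.$$

Since $\sum_{k\ge2}\binom MkM^{-k}\le e-2<1$, we can fix the sets so that any $k\le B$ of them cover at least $kL/2$ variables.

Let $\mathcal X=\mathbb F_2^N$, with $N\ge M$ large enough for one symbol to encode a context. Let $u_v(i)$ be the $v$-th basis vector of $\mathcal X$ if $i\in S_v$, and zero otherwise. The left side of (9) is then $|\bigcup_{v\in U}S_v|\ge\frac L2\min\{|U|,B\}$, so (9) holds. To form $c_z$, write $z$ in each of the remaining $m-m'\ge LB$ variables.

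Finally,

$$B^2\gtrsim\frac{Lx^2}{1+x},\qquad\log(1+M)\ge\frac L2\log\big(2\sqrt{1+x}\big).$$

Hence $\theta\gtrsim L\log(1+x^2)$, and Lemma 5 completes the proof. ∎

### B.3 Binary Variables: Proof of Theorem 3

With bits, overlapping vectors can cancel. We control the cancellations algebraically.

**Lemma 6.** *Let $s\ge2$ be a power of two, and let $\mathbb F_q$ be an extension of $\mathbb F_s$ with $q\ge L$. Let $n,d,J$ be positive integers with $4d(s-1)(J-1)\le L$. Then parts 1 and 2 of a $(J,s^n,s^d)$-design exist with $\mathcal X=\mathbb F_2$ and $m'=Lq^n$.*

*Proof.* Identify $[M]$ with $\mathbb F_s^n$ and $[B]$ with $\mathbb F_s^d$. Let $\mathcal H$ be the set of all $d\times n$ matrices over $\mathbb F_s$. It has the required collision probability.

Fix $\Omega\subseteq\mathbb F_q$ of size $L$ and distinct points $x_1,\dots,x_J\in\Omega$. For $v\in(\mathbb F_s^n)^J$, let $\pi_v\in\mathbb F_q[X]^n$ be the vector of polynomials of degree below $J$ with $\pi_v(x_j)=v_j$ for all $j$. Index the variables by $\Omega\times\mathbb F_q^n$. Let $u_v$ be the indicator of $\{(x,\pi_v(x)):x\in\Omega\}$, which has weight $L$.

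Fix $j,h,U$. Let $w_x$ be the weight of $\sum_{v\in U}u_v$ on $\{x\}\times\mathbb F_q^n$, and let $\rho=\|\sum_{v\in U}e_{h(v_j)}\|_0$. We must show that $\sum_xw_x\ge\rho L/2$, and may assume $\rho\ge1$.

For $b\in\mathbb F_q^d$, let $\Phi(b)$ be the column vector of the $B$ monomials $b_1^{k_1}\cdots b_d^{k_d}$ with $0\le k_i<s$. Consider the polynomial matrix

$$A(X)=\sum_{v\in U}\Phi(h\pi_v(X))\,\Phi(h\pi_v(X))^\top.$$

Its entries have degree at most $2d(s-1)(J-1)\le L/2$. In characteristic two, equal summands cancel in pairs. This has two consequences.

- For $x\in\Omega$, the matrix $A(x)$ is a sum of $w_x$ rank-one matrices. So $\operatorname{rank}A(x)\le w_x$.
- The matrix $A(x_j)$ is the sum of $\Phi(b)\Phi(b)^\top$ over $\rho$ distinct points $b\in\mathbb F_s^d$. The vectors $(\Phi(b))_{b\in\mathbb F_s^d}$ form a basis, being the columns of a tensor power of an invertible Vandermonde matrix. So $\operatorname{rank}A(x_j)=\rho$.

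Choose a $\rho\times\rho$ submatrix that is invertible at $x_j$. Its determinant is a nonzero polynomial of degree at most $\rho L/2$.

At any $x\in\Omega$, invertible row operations with constant coefficients make at least $\rho-w_x$ rows of this submatrix vanish at $x$. The determinant therefore vanishes at $x$ to order at least $\rho-w_x$. Counting zeros gives $\sum_{x\in\Omega}(\rho-w_x)\le\rho L/2$, which is (9). ∎

For part 3 of the design, write each context in binary and repeat every bit $LB/2$ times. Unused variables are set to zero. It remains to choose the parameters.

**Part (a).** Take $s=2$, let $q$ be the power of two in $[L,2L)$, and set

$$n=\Big\lfloor\frac{\log m}{\log(2L)}\Big\rfloor-1,\qquad d=\Big\lceil\tfrac12\log_2(nL)\Big\rceil,\qquad J=\Big\lceil\frac L{4d}\Big\rceil.$$

Then $4d(J-1)\le L$ and $nL\le B^2\le4nL$. The assumption on $m$ gives $n>2\log_2L$, so $n\ge3$.

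The vectors $u_v$ use at most $L(2L)^n\le m/2$ variables. A context takes at most $n+dn+B\le(n+1)B$ bits. The words $c_z$ therefore use at most $2n(n+1)L^2\le L(2L)^n\le m/2$ variables, and the design fits.

Since $M/J\ge2^{n/2}$, we have

$$\theta\gtrsim\frac{nL}d\gtrsim\frac{L\log m}{\log^2(L\log m)}.$$

Lemma 5 proves (a).

**Part (b).** Fix an integer $k\ge1$ with $1/(4k+2)\le\eta$. The Bernoulli instances behind (2) handle all $L$ below any threshold depending on $k$, so assume that $L$ is large.

Let $s$ be the largest power of two with $L_0:=4ks^{2k+1}\le L$. Then $s\ge4k$ and $L_0\ge2^{-2k-1}L$. Apply Lemma 6 with $L_0$ in place of $L$ and

$$q=s^{2k+2},\qquad d=k,\qquad n=2k,\qquad J=s^{2k}.$$

The design uses $L^{O(k)}$ variables. Here $B^2=M=J$, so $\theta=J\log2\ge c_kL^{1-1/(2k+1)}$ for some $c_k>0$. Lemma 5 proves (b). ∎

### B.4 Unknown Reward: Proof of Proposition 1

Let $\nu(k)\propto k^2(m-k)^2$ on $\{1,\dots,m-1\}$. For each $z$ in a large finite set $\mathcal Z$, independently draw $N_z\sim\nu$ and a uniform bit $\sigma_z$.

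The first $m-1$ variables hold copies of $z$, and the last holds a bit $b$. Define the reward to be $N_z+(b\oplus\sigma_z)$. It satisfies (1) on these vectors, and extends to all vectors as in Lemma 5.

In each round, $z$ is uniform. Under the baseline, $b\oplus\sigma_z$ is Bernoulli$(1/2)$. One action changes this law to Bernoulli$((1+\epsilon)/2)$, and the others have no effect. Only the last variable is affected.

With probability at least $1-T^2/|\mathcal Z|$, no value of $z$ repeats. For a fresh $z$, the bit $b$ is uniform and independent of the reward under every action. Up to an error that vanishes as $|\mathcal Z|\to\infty$, the learner therefore faces an ordinary bandit with gap $\epsilon/2$ and reward laws $\mu_0$ and $\mu_\epsilon$, where

$$\mu_\epsilon(k)=\tfrac{1-\epsilon}2\,\nu(k)+\tfrac{1+\epsilon}2\,\nu(k-1).$$

Since $\sum_kk^2(m-k)^2\ge m^5/32$,

$$\chi^2(\mu_\epsilon,\mu_0)\le\epsilon^2\sum_{k=1}^m\Big(\sqrt{\nu(k)}-\sqrt{\nu(k-1)}\Big)^2\le\frac{32\epsilon^2}{m^2}.$$

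Apply Lemma 4 with $\epsilon=c\min\{1,m\sqrt{K/T}\}$ for a sufficiently small constant $c$. The resulting lower bound holds on average over $(N_z,\sigma_z)_{z\in\mathcal Z}$, and hence for some realization. ∎
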